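# Extreme and Exposed Flows in Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider flow problems on countable networks with arbitrary gains, degrees and bounds, where the balance equations are required to converge absolutely. Romeijn, Sharma and Smith characterized the extreme flows when degrees are finite and there are no gains. We remove both restrictions and strengthen the conclusion. We compute the dimension of the face generated by any feasible flow, and we prove that a flow is extreme if and only if it is the unique minimizer, with finite value, of a nonnegative linear cost in the slack variables. This cost may be infinite at other flows, and it cannot in general be replaced by an absolutely summable one. For networks without gains whose capacity ranges are summable at each node, we give a necessary and sufficient cut condition for a flow to be the unique minimizer of a summable cost. Lot-sizing with deteriorating stock serves as an illustration.

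## 1 Introduction

Planning models without a natural terminal date lead to flow problems on infinite networks. Stock that deteriorates, or capital that earns interest, gives arcs with gains. A resource shared by all periods gives a node of infinite degree. In a finite network these features cause little difficulty. The extreme flows are those whose free arcs (the arcs strictly between their bounds) form trees and graphs with a single unbalanced cycle, and each of them is the unique optimum of a linear cost (see Ahuja, Magnanti and Orlin [1]). This paper determines what becomes of these two descriptions in a countable network.

The closest earlier work is that of Romeijn, Sharma and Smith [7], who treat networks of finite degree without gains. They show that a flow is extreme exactly when its free arcs form a forest in which no tree has positive cut capacity towards infinity in two directions. Infinite degree has been treated for special systems with unit coefficients. Grząślewicz [3, 4] studied the extremal structure of infinite nonnegative matrices with given row and column sums and of their symmetric analogues, and Safarov [10] that of overlapping probability spaces. We claim no novelty for these special cases. Lovász [5] and Yu, Zhang and Zhou [13] study flows on measurable spaces, and the latter characterize extreme flows. Their capacities are finite measures, so that no flow escapes to infinity.

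A second line of work recovers the finite theory under regularity conditions. Ghate and Smith [2] do this for basic solutions of countable linear programs. Sharkey and Romeijn [11] and Ryan, Smith and Epelman [9] give simplex methods for structured networks. Smith and Ryan [12] obtain a class of infinite-dimensional polytopes whose extreme points are all exposed, under assumptions that include a uniform positive lower bound on nonzero slacks.

We make no assumption of this kind on the slacks. Our first main result, Theorem 3.6, holds for arbitrary gains, degrees and bounds, with absolutely convergent balance equations. It characterizes the extreme flows both through the free arc graph and as the unique optima of nonnegative, possibly infinite, linear costs in the slacks. The graph condition is the zero-dimensional case of a formula for the dimension of a face, and it contains the main theorem of [7].

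Absolutely summable costs, such as discounted ones, behave differently. We exhibit an extreme flow that is optimal only for those summable costs that are constant on the feasible set. Our second main result, Theorem 4.6, identifies exactly the flows that are unique optima of summable costs. It applies to networks without gains whose capacity ranges are summable at each node, which includes every network of [7] with finite bounds.

The capacity recursion and the splitting of flow in Lemma 3.2 are adapted from [7]; see also Lyons [6] for flows and cuts on trees. The use of the Hahn–Banach theorem to obtain potentials, and their decomposition into level sets, also appear in [5, 13]. Transversality conditions for infinite linear programs are used by Romeijn, Smith and Bean [8].

Section 2 fixes notation. Section 3 treats extreme flows, and Section 4 treats summable costs. Section 5 contains the application, and Section 6 some open questions.

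## 2 Notation and Definitions

### 2.1 Network definitions

A *generalized network* $G$ consists of countable sets $N$ of nodes and $A$ of arcs, and a real matrix $(m(i,e))_{i\in N,e\in A}$ with one or two nonzero entries in each column. The nodes at which these entries occur are the *endpoints* of the arc. An arc with one endpoint is a *loop*. Parallel arcs and infinite degrees are allowed. An arc $e=(i,j)$ with gain $\mu$ has $m(i,e)=-1$ and $m(j,e)=\mu$. The network is *ordinary* if every arc is of this form with $\mu=1$.

Paths, cycles and connectedness ignore directions. A loop is a cycle, and so is a pair of parallel arcs with two distinct endpoints. A *ray* is a one-way infinite path. A cycle is *balanced* if the square submatrix of $m$ on its nodes and arcs is singular. Thus loops are unbalanced, while all cycles of an ordinary network are balanced. The *cycle rank* $\beta(H)$ of a connected graph $H$ is the number of arcs outside a spanning tree. All counts and dimensions take values in $\{0,1,\dots,\infty\}$.

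We recall a standard fact about finite networks.

**Lemma 2.1** *The null space of the matrix of a finite connected generalized network $C$ has dimension $\beta(C)$ if all cycles are balanced, and $\beta(C)-1$ otherwise.*

**Proof:** There are $\beta(C)-1$ more columns than rows, so it suffices to compute the left null space. The vectors that annihilate the columns of a spanning tree are the multiples of one nowhere zero vector $\pi$. This vector annihilates a further column exactly when the corresponding fundamental cycle is balanced. If it annihilates all columns, then every cycle is balanced. Hence the left null space has dimension 1 in the first case and 0 in the second. □

### 2.2 Feasible flows, faces and costs

Fix demands $d\in\mathbb R^N$ and bounds $-\infty\le \ell(e)<u(e)\le\infty$. The set $K$ of *feasible flows* consists of all $x\in\mathbb R^A$ with $\ell\le x\le u$ and

$$\sum_{e\in A}m(i,e)x(e)=d(i)\qquad(i\in N),\tag{1}$$

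each series being absolutely convergent. A *circulation* is a solution of (1), in the same sense, with $d=0$ and no bounds.

For $x\in K$ put $r(e)=\min\{x(e)-\ell(e),\,u(e)-x(e)\}\in[0,\infty]$. The arc $e$ is *free* if $r(e)>0$ and *restricted* otherwise. The *free arc graph* $G(x)$ consists of all nodes and all free arcs. Define the vector space

$$D(x)=\{y:\ y\text{ is a circulation and }|y|\le Mr\text{ for some }M\in(0,\infty)\}.$$

The smallest face $F(x)$ of $K$ containing $x$ consists of those $z\in K$ for which $x-\varepsilon(z-x)\in K$ for some $\varepsilon>0$. It therefore equals $K\cap(x+D(x))$. Every element of $D(x)$ has a positive multiple in $F(x)-x$, so $\dim F(x)=\dim D(x)$. In particular, $x$ is an extreme point exactly when $D(x)=\{0\}$.

A *slack cost* is a function $J:K\to[0,\infty]$ of the form

$$J(z)=\sum_{e}c(e)\,|z(e)-b(e)|,$$

where $0\le c(e)<\infty$, where $b(e)\in\{\ell(e),u(e)\}$ is finite, and where arcs without a finite bound are omitted. Each term is affine on $K$. When $\ell=0$ and $u=\infty$, the slack costs are simply the linear costs with nonnegative coefficients.

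## 3 Extreme Point Flows

### 3.1 Why gains and infinite degree require a new condition

Two examples show that the criterion of [7] cannot be applied as it stands.

**Example 1.** Let $N=\mathbb Z$, with an arc $e_n=(n,n+1)$ of gain 2 and bounds $[0,2]$ for each $n$, and let $d\equiv1$. The flow $x\equiv1$ has slack 1 along a doubly infinite path, which in an ordinary network would rule out extremality. Here circulations satisfy $y(e_n)=2^ny(e_0)$, so $x$ is the only feasible flow.

**Example 2.** In an ordinary network, join one node to three others, and attach to each of these three a path of every finite length. Take bounds $[-1,1]$ and $d=0$. Working inwards from the leaves shows that $x=0$ is the only feasible flow. The cuts of [7] must separate a node from all descendants beyond some depth. Below each of the three nodes every such cut has infinite capacity, so that criterion would reject $x$.

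Accordingly, we will weight cuts by the gains and require them only to meet all rays.

### 3.2 Characterizing extreme points in generalized networks

Fix $x\in K$. Suppose that deleting a free arc $e$ from $G(x)$ separates its two endpoints and leaves one of them in a component $T$ that is a tree. We call $B=T+e$ a *branch* with *entry arc* $e$, and write $N(B)$ for the node set of $T$.

Orient $B$ away from $e$, with $e$ pointing into $T$. Each arc $f$ of $B$ then has a far endpoint $j_f$ and is the entry arc of a *subbranch* $B_f$. The other free arcs at $j_f$ form the set $\operatorname{ch}(f)$ of *children* of $f$. Define positive weights recursively by

$$\gamma(e)=1,\qquad \lambda(j_f)=\frac{\gamma(f)}{|m(j_f,f)|},\qquad \gamma(g)=\lambda(j_f)\,|m(j_f,g)|\quad(g\in\operatorname{ch}(f)).$$

The weights of $B_f$ are those of $B$ divided by $\gamma(f)$.

A *cut* of $B$ is a set of its arcs, possibly empty or infinite, that meets every ray of $B$ beginning with $e$. Put

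$$\operatorname{cap}(B)=\inf_{S\text{ a cut}}\ \sum_{f\in S}\gamma(f)r(f).$$

The branch is *live* if $\operatorname{cap}(B)>0$ and *dead* otherwise. A ray $e_1,e_2,\dots$ of $G(x)$ is *live* if, for all large $n$, the arc $e_n$ is the entry arc of a live branch containing $e_{n+1}$. A *live end* is a class of live rays that have a common tail. We write $\kappa(H)$ for the number of live ends of a component $H$ of $G(x)$.

With infinite degrees, a cut may leave infinitely many nodes on the entry side, and their balance equations cannot simply be added. The following lemma avoids this summation.

**Lemma 3.1** *Let $B$ be a branch with entry arc $e$. Let $v$ and $s$ be nonnegative functions on its arcs and nodes such that $v(f)\le s(j_f)+\sum_{g\in\operatorname{ch}(f)}v(g)$ for all $f$. Then every cut $S$ satisfies*

$$v(e)\le\sum_{f\in S}v(f)+\sum_{i\in N(B)}s(i).$$

**Proof:** Let $Q(f)=\sum_{g\in S\cap B_f}v(g)+\sum_{i\in N(B_f)}s(i)$, and call $f$ bad if $v(f)>Q(f)$. A bad arc $f$ is not in $S$, so $Q(f)=s(j_f)+\sum_{g\in\operatorname{ch}(f)}Q(g)$. By the hypothesis, $f$ then has a bad child. If $e$ were bad, we would obtain a ray that begins with $e$ and avoids $S$. □

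For a circulation $y$, let $\sigma_y(i)=\sum_{h\text{ restricted}}|m(i,h)y(h)|$. Multiplying the balance equation at $j_f$ by $\lambda(j_f)$ shows that the lemma applies to $v=\gamma|y|$ and $s=\lambda\sigma_y$. Hence every cut $S$ of $B$ satisfies

$$|y(e)|\le\sum_{f\in S}\gamma(f)|y(f)|+\sum_{i\in N(B)}\lambda(i)\sigma_y(i).\tag{2}$$

**Lemma 3.2** *Let $B$ be a branch with entry arc $e$.*

(a) *If $B$ is dead, then so are all its subbranches, and every $y\in D(x)$ vanishes on $B$.*

(b) *If $B$ is live, then it contains a live ray. Moreover, there is a vector $y$ on its arcs with $y(e)\ne0$ and $|y|\le r$ that satisfies the homogeneous balance equations, with absolute convergence, at all nodes of $N(B)$.*

**Proof:** Put $R(f)=\gamma(f)\operatorname{cap}(B_f)$. A set of arcs of $B_f$ is a cut exactly when it contains $f$ or contains a cut of $B_g$ for every child $g$. There are countably many children, so their cuts can be chosen with arbitrarily small total excess over the infima. Therefore

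$$R(f)=\min\Big\{\gamma(f)r(f),\ \sum_{g\in\operatorname{ch}(f)}R(g)\Big\}.\tag{3}$$

Since $r(f)>0$, the branch $B_f$ is live exactly when $B_g$ is live for some child $g$. This gives the first assertion in each part.

If $y\in D(x)$ and $|y|\le Mr$, then $\sigma_y=0$, and (2) gives $|y(f)|\le M\operatorname{cap}(B_f)$. This completes (a).

For (b), choose a finite $v(e)\in(0,R(e)]$. Given $v(f)\le R(f)$, equation (3) allows us to write $v(f)=\sum_{g\in\operatorname{ch}(f)}v(g)$ with $0\le v(g)\le R(g)$, by filling the children in turn. Set $|y(f)|=v(f)/\gamma(f)\le r(f)$. Choose the signs recursively so that $m(j_f,g)y(g)$ is opposite in sign to $m(j_f,f)y(f)$ for each child $g$. Since

$$\sum_{g\in\operatorname{ch}(f)}|m(j_f,g)y(g)|=\frac{v(f)}{\lambda(j_f)}=|m(j_f,f)y(f)|,$$

the balance equation at $j_f$ holds and converges absolutely. □

We can now state the condition that characterizes extreme points.

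**Condition 3.3** *Every component of $G(x)$ is of one of the following two kinds:*

(a) *a tree with at most one live end;*

(b) *a graph with no live end and exactly one cycle, this cycle being unbalanced.*

Its necessity and sufficiency will both follow from a formula for the dimension of a face.

**Proposition 3.4** *For every $x\in K$,*

$$\dim F(x)=\sum_H\big(\beta(H)+\kappa(H)-1+\epsilon(H)\big).\tag{4}$$

*Here $H$ ranges over the components of $G(x)$. We set $\epsilon(H)=1$ if $H$ has neither a live end nor an unbalanced cycle, and $\epsilon(H)=0$ otherwise.*

**Proof:** Let $D(H)$ consist of the elements of $D(x)$ supported in $H$. The space $D(x)$ lies between the direct sum and the product of the spaces $D(H)$. It therefore suffices to show that $\dim D(H)$ is the corresponding term of (4).

If $\beta(H)=\infty$, then $H$ has finite connected subgraphs of arbitrarily large cycle rank. Their null vectors, extended by zero, belong to $D(H)$. Lemma 2.1 gives $\dim D(H)=\infty$.

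Now let $\beta(H)<\infty$, and choose a finite connected subgraph $C$ containing all cycles of $H$. The rest of $H$ consists of branches hanging from $C$. By Lemma 3.2, each live end lies in exactly one hanging branch, and a hanging branch is live exactly when it contains a live end. Any finite number of live ends can be placed in different hanging branches, by adding to $C$ the paths to the nodes at which they diverge.

Select finitely many live hanging branches, say $k$. Form $C'$ by adding their entry arcs to $C$ as loops, keeping only their matrix entries at nodes of $C$. Every null vector of $C'$ extends to an element of $D(H)$: use multiples of the vectors of Lemma 3.2(b) on the selected branches, and zero on the others. If $\kappa(H)=\infty$, then $k$ can be arbitrarily large, and Lemma 2.1 gives $\dim D(H)=\infty$.

If $\kappa(H)<\infty$, choose $C$ so that each live hanging branch contains exactly one live end, and select all $k=\kappa(H)$ of them. Every $y\in D(H)$ vanishes on the dead branches. Restriction therefore maps $D(H)$ onto the null space of $C'$.

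This map is also injective. In a selected branch, the arcs $f$ with $B_f$ live form a single ray, and $y$ vanishes off that ray. If $y$ vanishes on the entry arc, the balance equations force it to vanish along the ray as well. Since $\beta(C')=\beta(H)+\kappa(H)$ and loops are unbalanced, Lemma 2.1 completes the proof. □

We next construct a cost for which a given extreme flow is the only optimum.

**Proposition 3.5** *If $x$ satisfies Condition 3.3, then there is a slack cost $J$ with $J(x)\le1$ and $J(z)>J(x)$ for all $z\in K\setminus\{x\}$.*

**Proof:** In each component of $G(x)$ choose a *spine*: the cycle if there is one, a live ray if there is one, and a single node otherwise. The rest of $G(x)$ consists of branches $B^1,B^2,\dots$ hanging from the spines. They are all dead, by Condition 3.3 and Lemma 3.2(b). On each $B^k$ we use its own weights $\gamma$ and $\lambda$.

For $k,n\ge1$ choose a cut $S_{kn}$ of $B^k$ with $\sum_{g\in S_{kn}}\gamma(g)r(g)<2^{-k-n}$. Let $\nu(g)$ be the number of these cuts that contain $g$. It is finite because $\gamma(g)r(g)>0$, and it is zero if $r(g)=\infty$. For a node $i$ of a hanging branch put

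$$\Lambda(i)=\lambda(i)\sum_{g:\ i\in N(B_g)}\nu(g).$$

This sum runs over the finite path from the entry arc to $i$. On the spines put $\Lambda=0$. Define

$$c(e)=\begin{cases}0&\text{if $e$ lies on a spine},\\ \nu(e)\gamma(e)&\text{if $e$ lies in a hanging branch},\\ 1+\sum_i|m(i,e)|\Lambda(i)&\text{if $e$ is restricted}.\end{cases}$$

All these values are finite, since an arc has at most two endpoints. Let $b(e)$ be a bound nearest to $x(e)$ whenever $r(e)<\infty$. The resulting slack cost satisfies $J(x)\le\sum_{k,n}2^{-k-n}\le1$.

Suppose that $z\in K$ and $J(z)\le J(x)$, and put $y=z-x$. Then

$$\sum_{k,n}\sum_{g\in S_{kn}}\gamma(g)|y(g)|=\sum_{g\text{ free}}c(g)|y(g)|\le J(z)+J(x)<\infty.\tag{5}$$

Fix an arc $g$ of $B^k$. For large $n$, the cut $S_{kn}$ avoids the finitely many arcs that precede $g$, so $S_{kn}\cap B_g$ is a cut of $B_g$. Apply (2) to this cut and let $n\to\infty$. The contribution of the cut tends to zero by (5), and we obtain

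$$\gamma(g)|y(g)|\le\sum_{i\in N(B_g)}\lambda(i)\sigma_y(i).\tag{6}$$

Multiplying by $\nu(g)$ and summing over $g$ gives

$$\sum_{g\text{ free}}c(g)|y(g)|\le\sum_i\Lambda(i)\sigma_y(i)=\sum_{h\text{ restricted}}(c(h)-1)|y(h)|.$$

The last sum is finite because $J(z)$ is. Consequently

$$0\ge J(z)-J(x)\ge\sum_{h\text{ restricted}}c(h)|y(h)|-\sum_{g\text{ free}}c(g)|y(g)|\ge\sum_{h\text{ restricted}}|y(h)|.$$

Thus $y$ vanishes on the restricted arcs, and then by (6) on all hanging branches. It vanishes on a spine that is a ray by induction from the first node. It vanishes on a spine that is a cycle because the cycle is unbalanced. Hence $z=x$. □

The two propositions yield our first main result.

**Theorem 3.6** *Let $x$ be a feasible flow in a countable generalized network with arbitrary degrees and bounds. The following are equivalent:*

(i) *$x$ is an extreme point;*

(ii) *$x$ satisfies Condition 3.3;*

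(iii) *$x$ is the unique minimizer of a slack cost $J$ with $J(x)<\infty$.*

**Proof:** A term of (4) is zero exactly when $(\beta,\kappa,\epsilon)$ is $(0,0,1)$, $(0,1,0)$ or $(1,0,0)$. Hence (i) and (ii) are equivalent. Proposition 3.5 shows that (ii) implies (iii). Finally, if $x=(z^1+z^2)/2$ with $z^1,z^2\in K$, then $J(x)=(J(z^1)+J(z^2))/2$. Under (iii) this forces $z^1=z^2=x$. □

In an ordinary network of finite degree we have $\gamma\equiv1$, and every cut contains a finite cut by König's lemma. The quantity $R(j)$ of [7] is then positive exactly when the branch entering $j$ is live. Case (b) of Condition 3.3 cannot occur, and case (a) says that no node has two children with positive $R$. The equivalence of (i) and (ii) thus reduces to [7, Theorem 3.11].

### 3.3 Integral data

The integrality theorem of [7] also holds without the degree restriction. For systems of probability measures, compare [10].

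**Corollary 3.7** *Suppose that all entries of $m$ lie in $\{0,\pm1\}$ and that all demands and finite bounds are integers. If $x$ is extreme, then $2x$ is integral, and $x$ is integral outside the cycles of $G(x)$. In an ordinary network, $x$ is integral.*

**Proof:** Let $v(f)$ be the distance from $x(f)$ to $\mathbb Z$, so that $v\le r$. On any branch we have $\gamma\equiv1$, and (1) gives $v(f)\le\sum_{g\in\operatorname{ch}(f)}v(g)$. By Lemma 3.1, $v(f)\le\operatorname{cap}(B_f)$. Hence $x$ is integral off the spines chosen above. Integrality along a ray spine follows by induction. On a cycle spine, $x$ solves a square integral system with determinant $\pm1$ or $\pm2$. An ordinary network has no cycle spines. □

## 4 Exposed Flows

The cost in Theorem 3.6 may be infinite at other feasible flows. We now ask when an absolutely summable cost suffices. Throughout this section we make the following assumption.

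**Assumption 4.1** *The network is ordinary, the bounds are finite, and the widths $w(e)=u(e)-\ell(e)$ have a finite sum over the arcs at each node.*

A vector $c\in\mathbb R^A$ is a *summable cost* if $\|c\|=\sum_e|c(e)|w(e)<\infty$. It assigns to $z\in K$ the value $c\cdot(z-\ell)$. Its set of minimizers is called an *exposed face*, and $x$ is *exposed* if $\{x\}$ is such a face.

Call an arc *fixed* if its flow is the same throughout $K$. Fixed arcs can be deleted and their flows absorbed into the demands. The set $K$ is then the product of the feasible sets of the remaining components. Its exposed faces are the products of their exposed faces, because the costs on the components can be scaled to have summable norms. We therefore assume, without loss of generality, that **$G$ is connected and has no fixed arc.**

### 4.1 Tight sets and optimality conditions

Fix $x\in K$. An arc $e=(i,j)$ gives a *residual arc* from $i$ to $j$ with capacity $\rho=u(e)-x(e)$ and cost $c(e)$. It gives another from $j$ to $i$ with capacity $\rho=x(e)-\ell(e)$ and cost $-c(e)$. Both have width $w(e)$. Residual arcs of capacity zero are discarded, so a free arc gives two residual arcs and a restricted arc gives one.

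We write $\delta^+(X)$ and $\delta^-(X)$ for the residual arcs leaving and entering $X\subseteq N$. A function applied to a set of arcs is summed over that set. Likewise, $\rho(X,Y)$ is the sum of $\rho$ over the residual arcs from $X$ to $Y$.

A *residual flow* is a function $\varphi$ on the residual arcs with $0\le\varphi\le M\rho$ for some $M\in(0,\infty)$. Its net inflow at $i$ is denoted by $s_\varphi(i)$. For $z\in K$, the positive and negative parts of $z-x$ form a residual flow $\varphi_z\le\rho$ with $s_{\varphi_z}=0$ and $c\cdot\varphi_z=c\cdot(z-x)$. Conversely, if $s_\varphi=0$, then augmenting $x$ by $\varphi/M$ gives a feasible flow. Thus $x$ minimizes $c$ exactly when $c\cdot\varphi\ge0$ for all residual flows with $s_\varphi=0$.

A set $X\subseteq N$ has *no outlet* if, for every finite $F\subseteq X$ and every $\varepsilon>0$, there is a finite $F'$ with

$$F\subseteq F'\subseteq X\qquad\text{and}\qquad\rho(F',X\setminus F')<\varepsilon.$$

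It has *no inlet* if the same holds with $\rho(X\setminus F',F')$. Both properties pass to subsets. We call $X$ *tight* if

- $X$ has no outlet and $w(\delta^+(X))<\infty$, or
- $X$ has no inlet and $w(\delta^-(X))<\infty$.

All finite sets are tight.

**Lemma 4.2**

(a) *If $X$ has no outlet and $z\in K$, then $\varphi_z(\delta^-(X))\le\varphi_z(\delta^+(X))$.*

(b) *If $X$ has an outlet, then there are $\eta>0$ and residual flows $\varphi_n$ such that $s_{\varphi_n}$ is nonpositive, is finitely supported in $X$ and has sum $-\eta$, while $c\cdot\varphi_n\to0$ for every summable $c$.*

*The corresponding statements for inlets hold with all directions reversed.*

**Proof:** For (a), take $F\subseteq F'$ as in the definition. Adding the finitely many balance equations on $F'$ gives

$$\varphi_z(N\setminus X,F)\le\varphi_z(\delta^-(F'))=\varphi_z(\delta^+(F'))\le\varphi_z(\delta^+(X))+\varepsilon.$$

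Now let $\varepsilon\to0$ and let $F$ increase to $X$.

For (b), there are a finite $F_0\subseteq X$ and $\eta>0$ such that $\rho(F',X\setminus F')\ge\eta$ for all finite $F'$ between $F_0$ and $X$. Exhaust $X$ by finite sets $F_0\subseteq F_1\subseteq\cdots$, and fix $n$.

For $k\ge n$, keep only the residual arcs within $X$, and contract $F_n$ to a source and $X\setminus F_k$ to a sink. After merging parallel arcs, this is a finite network with finite capacities in which every source–sink cut has capacity at least $\eta$. The max-flow min-cut theorem gives a flow of value $\eta$ that uses no arc into the source. Regard it as a residual flow bounded by $\rho$, and let $\varphi_n$ be a pointwise subsequential limit as $k\to\infty$.

By Assumption 4.1 and dominated convergence, $s_{\varphi_n}$ vanishes outside $F_n$, is nonpositive on $F_n$, and has sum $-\eta$. Every arc used by $\varphi_n$ has its head in $X\setminus F_n$. Hence $|c\cdot\varphi_n|$ is at most the sum of $|c(e)|w(e)$ over the arcs meeting $X\setminus F_n$, and this sum tends to zero. □

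For $\pi\in\mathbb R^N$ write $X_t=\{i:\pi(i)<t\}$. For an arc $a$ from $i$ to $j$ write $\Delta\pi(a)=\pi(j)-\pi(i)$. By Tonelli's theorem, every nonnegative function $\psi$ on the residual arcs satisfies

$$\int_{\mathbb R}\psi(\delta^{\pm}(X_t))\,dt=\sum_a\psi(a)\,(\Delta\pi(a))^{\pm}.\tag{7}$$

The next result is complementary slackness together with a condition at infinity that makes it both necessary and sufficient.

**Proposition 4.3** *The flow $x$ minimizes a summable cost $c$ if and only if there are $\pi\in\mathbb R^N$ and $\theta\in[-\infty,\infty]$ such that*

(a) *$\Delta\pi(a)\le c(a)$ for every residual arc $a$;*

(b) *$\{\pi<t\}$ has no outlet for every real $t<\theta$, and $\{\pi>t\}$ has no inlet for every real $t>\theta$.*

**Proof:** Suppose that (a) and (b) hold. By (a) and (7),

$$\int_{\mathbb R} w(\delta^+(X_t))\,dt\le\|c\|.\tag{8}$$

Let $z\in K$, and let $t$ differ from $\theta$ and from the countably many values of $\pi$. Lemma 4.2(a), applied to $X_t$ or to its complement, gives $\varphi_z(\delta^-(X_t))\le\varphi_z(\delta^+(X_t))$. Integrating, we find

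$$\sum_a\varphi_z(a)(\Delta\pi(a))^-\le\sum_a\varphi_z(a)(\Delta\pi(a))^+<\infty.$$

Therefore $c\cdot\varphi_z\ge\sum_a\varphi_z(a)\Delta\pi(a)\ge0$.

Conversely, let $x$ be optimal. Let $\mathcal S$ be the convex cone of all finitely supported vectors of the form $s_\varphi$, and let $V=\mathcal S\cap(-\mathcal S)$.

We claim that $V$ contains every finitely supported vector with sum zero. A residual arc $a$ from $i$ to $j$ shows that $\mathbf 1_j-\mathbf 1_i\in\mathcal S$. If its underlying arc is free, the reverse residual arc gives $\mathbf 1_i-\mathbf 1_j\in\mathcal S$. If the underlying arc is restricted, then $\varphi_z(a)>0$ for some $z\in K$, since no arc is fixed. Deleting $a$ from $\varphi_z$ and scaling again gives $\mathbf 1_i-\mathbf 1_j\in\mathcal S$. The claim follows because $G$ is connected.

For $s\in V$ define $P(s)=\inf\{c\cdot\varphi:s_\varphi=s\}$. Optimality gives $P(0)=0$, and also $P(s)\ge-c\cdot\varphi'$ whenever $s_{\varphi'}=-s$. So $P$ is a finite sublinear function on $V$. By the Hahn–Banach theorem it dominates a linear functional on $V$. Extend this functional linearly to all finitely supported vectors, and let $\pi(i)$ be its value at $\mathbf 1_i$. Then

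$$\sum_i\pi(i)s_\varphi(i)\le c\cdot\varphi\qquad\text{whenever }s_\varphi\in V.\tag{9}$$

Taking for $\varphi$ a unit flow on one residual arc gives (a).

If $N$ has no outlet, then (b) holds with $\theta=\infty$. If $N$ has no inlet, it holds with $\theta=-\infty$. Otherwise, Lemma 4.2(b) shows that $\mathcal S$ contains vectors with negative sum and vectors with positive sum. Together with the claim, this shows that $V$ contains all finitely supported vectors. In this case we take $\theta=0$.

Suppose that $t<0$ and that $\{\pi<t\}$ has an outlet. For the flows of Lemma 4.2(b), the left side of (9) is at least $|t|\eta$, while the right side tends to zero. This is impossible. An inlet of $\{\pi>t\}$ with $t>0$ gives the same contradiction. □

### 4.2 Characterizing exposed points

Let $\mathcal B$ be the Boolean algebra of subsets of $N$ generated by the tight sets. A free arc gives residual arcs in both directions, so the free arcs crossing a tight set have finite total width. The same is then true for every $X\in\mathcal B$. Hence, if $|y|\le w$ and $y$ vanishes on the restricted arcs, the *flux*

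$$\Phi_y(X)=\sum_{e=(i,j)}y(e)\big(\mathbf 1_X(i)-\mathbf 1_X(j)\big)\qquad(X\in\mathcal B)$$

converges absolutely. Define

$$E(x)=\{z\in K:\ z=x\text{ on the restricted arcs, and }\Phi_{z-x}(X)=0\text{ for all tight }X\}.$$

**Proposition 4.4** *The set $E(x)$ is the smallest exposed face containing $x$.*

**Proof:** Let $x$ minimize a summable cost $c$, and take $\pi$ and $\theta$ from Proposition 4.3. By (8), for almost every $t$ either $X_t$ or its complement is tight. On free arcs we have $c=\Delta\pi$. For $z\in E(x)$ and $y=z-x$ it follows that

$$c\cdot y=\sum_{e\text{ free}}y(e)\Delta\pi(e)=\int_{\mathbb R}\Phi_y(X_t)\,dt=0.$$

Fubini's theorem applies here because $\sum_e|y(e)c(e)|<\infty$. Thus every exposed face containing $x$ contains $E(x)$.

It remains to expose $E(x)$. For a tight set $X$ of the first kind, let $g_X$ assign cost 1 to each residual arc in $\delta^+(X)$, and hence $-1$ to its reverse if that is present. Let $g_X$ be zero on all other arcs. This is a summable cost. By Lemma 4.2(a),

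$$g_X\cdot(z-x)\ge\varphi_z(\delta^+(X))-\varphi_z(\delta^-(X))\ge0\qquad(z\in K).$$

If $z=x$ on the restricted arcs, then $g_X\cdot(z-x)=\Phi_{z-x}(X)$. For a tight set of the second kind, use $\delta^-(X)$ instead, which reverses the sign of the flux. For a restricted arc $h$, let $g_h$ be the signed unit vector with $g_h\cdot(z-x)=|z(h)-x(h)|$ on $K$.

The flow $x$ minimizes all these costs, and their common set of minimizers is $E(x)$. The space of summable costs is separable, so this family has a countable dense subfamily $g_1,g_2,\dots$. Since $|g\cdot(z-x)|\le\|g\|$ for every summable $g$, the subfamily has the same common minimizers. Hence $E(x)$ is the set of minimizers of $\sum_k2^{-k}g_k/(1+\|g_k\|)$. □

For a free arc $e$ and $Y\in\mathcal B$, let $\rho_e(Y)$ be the total capacity of the residual arcs in $\delta^+(Y)$ that come from free arcs other than $e$.

**Condition 4.5** *For every free arc $e$ and both orderings $i,j$ of its endpoints,*

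$$\inf\{\rho_e(Y):\ Y\in\mathcal B,\ j\in Y,\ i\notin Y\}=0.\tag{10}$$

**Theorem 4.6** *Let the network satisfy Assumption 4.1, be connected, and have no fixed arc. A feasible flow $x$ is the unique minimizer of some summable cost if and only if it satisfies Condition 4.5.*

**Proof:** By Proposition 4.4, we must show that the condition is equivalent to $E(x)=\{x\}$.

Assume the condition, let $z\in E(x)$, and put $y=z-x$. We first show that $\Phi_y$ vanishes on all of $\mathcal B$. A finite intersection of tight sets of one kind is tight, so its flux is zero. An intersection involving both kinds has neither an outlet nor an inlet, so its flux is zero by Lemma 4.2(a). The indicator of any member of $\mathcal B$ is a linear combination of $\mathbf 1_N$ and indicators of such intersections. Since the flux is linear in the indicator and $\Phi_y(N)=0$, the assertion follows.

Now let $a$ be the residual arc of a free arc $e$ from $i$ to $j$, and suppose that $\varphi_z(a)>0$. Then $\varphi_z$ is zero on the reverse of $a$. For each $Y$ in (10), the equation $\Phi_y(Y)=0$ therefore gives $\varphi_z(a)\le\rho_e(Y)$. This contradicts (10). Hence $y=0$.

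Conversely, suppose that the infimum in (10) is positive for some $e,i,j$. Let $\eta>0$ be the smaller of this infimum and the residual capacity of $e$ from $i$ to $j$. Let $Q$ be the set of vectors $y$ that vanish on the restricted arcs, satisfy $\ell\le x+y\le u$, and send exactly $\eta$ along $e$ from $i$ to $j$. The set $Q$ is compact in the product topology. For each tight $X$, the map $y\mapsto\Phi_y(X)$ is continuous on $Q$ by dominated convergence.

Take finitely many tight sets, and contract each atom of the finite algebra that they generate. The free arcs between different atoms have finite total width. If $i$ and $j$ lie in the same atom, then the element of $Q$ supported on $e$ has zero flux through every atom.

If they lie in different atoms, consider the finite network formed by the residual arcs of the free arcs other than $e$, with parallel arcs merged. Each cut from the atom of $j$ to the atom of $i$ has capacity $\rho_e(Y)\ge\eta$ for some $Y$ as in (10). The max-flow min-cut theorem gives a flow of value $\eta$ between these atoms. Together with the flow on $e$, it defines an element of $Q$ with zero flux through every atom.

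By compactness, some $y\in Q$ has zero flux through all tight sets. Singletons are tight, so $y$ is a circulation. Thus $x+y\in E(x)\setminus\{x\}$. □

If $r\ge\alpha w$ on the free arcs for some $\alpha>0$, then $E(x)\subseteq x+D(x)$, so $x$ is exposed whenever it is extreme. Without such a bound, the smallest exposed face of an extreme point can be the whole feasible set.

**Example 3.** Take the infinite binary tree with arcs directed away from the root and bounds $[0,1]$. At depth $n\ge1$, put $x=4^{-n}$ on arcs to left children and $x=1-4^{-n}$ on arcs to right children. Define the demands by (1). All arcs are free, and the arcs at depth $n$ have total slack $2^{-n}$. Every branch is therefore dead, and $x$ is extreme.

Below any node, the leftmost ray has residual capacity at least $3/4$ away from the root, and the rightmost ray has residual capacity at least $3/4$ towards it. A small amount can thus be brought in from infinity below any node and sent out to infinity below its sibling. In particular, no arc is fixed.

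A tight set is crossed by only finitely many arcs. If it were infinite, it would contain a full subtree, and so would have both an outlet and an inlet. Hence the tight sets are exactly the finite sets, and $E(x)=K$. *Every summable cost minimized by this extreme point is constant on $K$.*

## 5 An Application to Infinite Horizon Lot-Sizing with Deteriorating Stock

Let $p_t$ be the production in period $t$ and $I_t$ the stock at the end of that period. Each unit in stock at the end of period $t-1$ becomes $a_t>0$ units in period $t$. With $I_0=0$, the constraints are

$$a_tI_{t-1}+p_t-I_t=d_t,\qquad 0\le p_t\le\bar p_t,\qquad 0\le I_t\le\bar I_t\qquad(t=1,2,\dots).$$

The demands are real, and the upper bounds are positive and possibly infinite. The case of integer data with $a_t\equiv1$ is treated in [7].

Call a period *partial* if $0<p_t<\bar p_t$. A *block* is a maximal interval of periods such that $0<I_t<\bar I_t$ whenever both $t$ and $t+1$ belong to it. At most one block is infinite.

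**Corollary 5.1** *A feasible plan is extreme if and only if every block contains at most one partial period and, in case an infinite block contains one,*

$$\liminf_{t\to\infty}\frac{\min\{I_t,\ \bar I_t-I_t\}}{a_1a_2\cdots a_t}=0.$$

**Proof:** Represent $p_t$ by a loop at node $t$, and $I_t$ by an arc $(t,t+1)$ with gain $a_{t+1}$. The components of the free arc graph are the blocks, with a loop at each partial period. A block with two loops violates Condition 3.3. A block with no loop satisfies it, as does a finite block with one loop. In an infinite block with one loop, the weights beyond the loop are proportional to $1/(a_1\cdots a_t)$, and the minimal cuts are single arcs. Such a block has a live end exactly when the displayed lower limit is positive. □

Extreme points that are not exposed already occur in this model. Take $a_t=1$, $d_t=2^{-t}$, and all upper bounds equal to 2. The plan with $p_1=1$ and no later production has $I_t=2^{-t}$, so it is extreme.

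Suppose that this plan is optimal for absolutely summable unit production costs $c_t$ and holding costs $h_t$. Put $k_t=c_t+\sum_{s\ge t}h_s$, so that $k_t\to0$. A small amount of production can be postponed from period 1 to period $t$. Hence $k_1\le k_t$ for all $t$, and so $k_1\le0$. Producing one extra unit in period 1 and holding it forever is feasible and changes the cost by $k_1$. The plan is therefore never the unique optimum of a summable linear cost, although by Theorem 3.6 it is the unique optimum of a slack cost.

## 6 Conclusions and Future Research

For countable systems with at most two nonzero coefficients per variable, the dimension of the face generated by a feasible point is determined by the cycles and live ends of its free arc graph. The extreme points are exactly the unique optima of slack costs. The bound of two coefficients is a natural limit for a network description. Indeed, any countable linear system can be rewritten with at most three per variable, by giving each occurrence of a variable its own copy and equating consecutive copies.

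For summable costs, our characterization requires Assumption 4.1. Its proof decomposes a potential into level sets, and this step is not available in the presence of gains. We leave open whether the exposed flows of generalized networks, or of networks whose widths are not summable at some node, admit a comparable cut condition.
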